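# Dimension-Free Sampling with Mirrored Stein Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic mirror descent optimizes over the simplex in a number of steps that barely depends on the number of categories $d$. We ask whether its sampling counterpart, mirrored Stein variational gradient descent (MSVGD), shares this property. With the usual scalar kernels it does not: on sparse Dirichlet targets, the particles collapse unless their number is proportional to $d$. A kernel that includes one fixed Gram matrix over the categories removes the dependence on $d$ entirely. For any Dirichlet prior and any smooth positive likelihood of finitely many bounded linear statistics, $n$ particles and $n$ steps estimate smooth functions of those statistics with error $O(n^{-1/2})$, uniformly in $d$ and in the base measure. The same algorithm samples Dirichlet process posteriors without moving a single atom. For convex potentials, we find the exact likelihood strength at which the worst-case iteration count changes from polynomial to exponential. The proofs express the mirrored Stein operator through the generator of a randomly switched flow.

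## 1 Introduction

A main reason to use the entropic mirror map in optimization is its mild dependence on dimension. On a simplex with $d$ categories, the iteration count of mirror descent grows only like $\log d$ (Beck & Teboulle, 2003). Shi, Liu & Mackey (2022) combined this map with Stein variational gradient descent (SVGD; Liu & Wang, 2016) to obtain MSVGD, and they applied it to sparse Dirichlet posteriors. Such posteriors often have very many categories, and in Bayesian nonparametrics they have infinitely many. Their convergence theory, however, fixes $d$ and sends the number of particles to infinity.

We ask whether a mirrored Stein sampler can use a number of particles and iterations independent of $d$. In Sec. 3, we show that MSVGD as originally defined cannot, because the regret bound of mirror descent forces its particles to flatten. In Sec. 4, we change the kernel and rewrite the mirrored Stein operator in terms of a Markov process whose state space does not depend on $d$. In Sec. 5, we use this process to prove a Monte Carlo rate uniform in $d$, to locate a sharp threshold for convex potentials, and to treat Dirichlet process priors. Sec. 6 discusses limitations.

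**Related work.** Sun & Richtárik (2022) analyze MSVGD with infinitely many particles. For Euclidean SVGD, Banerjee et al. (2024) obtain finite-particle kernel Stein discrepancy bounds of order $d/\sqrt n$, and Wasserstein rates whose exponent is of order $1/d$. The preprint arXiv:2612.41400 weakens the assumptions of earlier finite-particle analyses. Our Thm. 3 uses the idea of Banerjee et al. of tracking the joint relative entropy of all particles; what we add there is a Jacobian estimate free of $d$. Variance collapse of Euclidean SVGD was studied by Zhuo et al. (2018) and Ba et al. (2022). Matrix-valued SVGD kernels are due to Wang et al. (2019), and Chen & Ghattas (2020) and Jia et al. (2022) adapt SVGD to high-dimensional inverse problems on linear spaces. We know of no earlier guarantee for a Stein particle sampler that is uniform over simplices or covers Dirichlet process priors.

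Gan et al. (2017) and Gan & Ross (2021) bound solutions of second-order Stein equations for Dirichlet distributions and processes, using Wright–Fisher and Fleming–Viot diffusions. We need solutions that lie in a fixed kernel space and allow for a likelihood. We therefore apply the generator method of Barbour (1990) to a different process. Without a likelihood, this process is a continuous-time form of stick breaking (Sethuraman, 1994), and it appears with its Dirichlet equilibrium in Bouguet & Cloez (2018). Integration by parts for the Dirichlet process under exponential tilts is developed by Handa (2002).

## 2 Background: Mirrored Stein Updates on the Simplex

Let $\Theta$ be the set of probability vectors on $\mathcal Z=\{1,\dots,d\}$. The entropic mirror map writes $\theta=\operatorname{softmax}(\eta)$ with $\eta\in\mathbb R^d/\mathbb R\mathbf 1$. A target $p$ with density proportional to $L$ with respect to $\mathrm{Dir}(\alpha)$ has dual density $p_H(\eta)\propto L(\theta)\prod_z\theta_z^{\alpha_z}$. In these coordinates, the mirrored Stein operator of Shi et al. (2022) is
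$$\mathcal M_pg=\sum_z\big(g_z\,\partial_{\eta_z}\log p_H+\partial_{\eta_z}g_z\big).\tag{1}$$

Given a matrix-valued kernel $K$, let $g_q^*$ represent the functional $g\mapsto\mathbb E_q[\mathcal M_pg]$ in the reproducing kernel Hilbert space (RKHS) of $K$. Its norm is the mirrored kernel Stein discrepancy $\mathrm{MKSD}(q,p)$. With $q_t=\frac1n\sum_j\delta_{\theta_t^j}$, the mirrored Stein update is
$$\theta^j_{t+1,z}\propto\theta^j_{t,z}\exp\big(\epsilon_t\,g^*_{q_t}(\theta_t^j)_z\big).\tag{2}$$
Shi et al. fix $\eta_d=0$, so their MSVGD is the case $K=k\cdot\operatorname{diag}(1,\dots,1,0)$ for a scalar kernel $k$. Throughout, $a$ denotes the total mass of $\alpha$.

## 3 Particle Collapse under Scalar Kernels

A draw from $\mathrm{Dir}(a/d,\dots,a/d)$ has a few large coordinates however large $d$ is. Indeed, $\mathbb E\sum_{z<d}\theta_z^2\ge 1/(2a+2)$. The following result, proved in App. A.1, shows that MSVGD destroys this structure.

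**Theorem 1** (Scalar kernels flatten every particle). *Let $p=\mathrm{Dir}(a/d,\dots,a/d)$ with $d\ge2$, and let $u$ be the uniform probability vector. Run MSVGD from any interior particles, with steps $0<\epsilon_t\le 2n/a$ and kernels, possibly varying with $t$, that satisfy*
$$0<k(\theta,\theta')\le k(\theta,\theta)=1,\qquad\|\nabla_{\theta'}\log k(\theta,\theta')\|_\infty\le a/4 .$$
*Then, for every particle $j$ and for $\Sigma_T=\sum_{t<T}\epsilon_t$,*
$$\frac1{\Sigma_T}\sum_{t<T}\epsilon_t\sum_{z<d}(\theta^j_{t,z})^2\le\frac{6n}d+\frac{4n\,\mathrm{KL}(u\|\theta_0^j)}{a\,\Sigma_T}.$$

**Remark.** The hypotheses cover the inverse multiquadric kernel used by Shi et al., with any bandwidth of at least $2/a$. Long-run accuracy then requires $n\gtrsim d/(a+1)$.

The failure is visible in a single linear statistic. Take $h\in[-1,1]^d$ with $h_d=0$ and $\sum_zh_z=0$. Start from independent draws of $p$, with a fixed bandwidth and step size. Exchangeability of the first $d-1$ coordinates gives $\mathbb E(h^\top\theta_t^j)^2\le\mathbb E\sum_{z<d}(\theta^j_{t,z})^2$. The long-run estimate of $\mathbb E_p(h^\top\theta)^2$ therefore has mean at most $6n/d$, whereas the true value is $\|h\|_2^2/(d(a+1))$.

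## 4 Sampling with Feature Kernels

From now on, $\mathcal Z$ is any Polish space and $\Theta$ is the set of probability measures on it. The prior $\Pi=\mathrm{Dir}(\alpha)$ is the Dirichlet process with base measure $\alpha$ of mass $a>0$. The simplex is the case of finite $\mathcal Z$.

Each category has a measurable feature vector $\phi(z)\in\Omega$. Here $\Omega$ is either the closed unit ball of a separable Hilbert space, or a convex body in $\mathbb R^N$ that contains $0$ and lies in the unit ball. Our targets are
$$p(d\theta)\propto e^{-V(m(\theta))}\,\Pi(d\theta),\qquad m(\theta)=\int\phi\,d\theta .$$
On a finite simplex, $\phi(z)=e_z$ gives $m(\theta)=\theta$, so the features serve mainly to fix how smoothness is measured. Let $\nu$ be the law of $\phi(z)$ under $\alpha/a$.

**Example 1** (Mixture models). Suppose $y_1,\dots,y_N$ are drawn from $\int\ell(\cdot\mid z)\,\theta(dz)$, and each $\ell(y_i\mid z)$ lies between two positive constants. Let $\phi(z)$ be an affine rescaling of $(\ell(y_i\mid z))_{i\le N}$, and let $\Omega$ be the corresponding box. The negative log likelihood $V$ is smooth and convex on $\Omega$. Neither $V$ nor $\Omega$ depends on the number of components.

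### 4.1 The mirrored Stein operator as a generator

For $f:\Omega^2\to\mathbb R$, write
$$\bar f(\theta)=\int f(m(\theta),\phi(z))\,\theta(dz).$$
These test functions include all functions of $m(\theta)$ and all linear functionals $\int h(\phi)\,d\theta$.

Call $\gamma:\Omega^2\to\mathbb R$ *admissible* if $\gamma(m,x)$ and $\nabla_m\gamma(m,x)$ are bounded and continuous. It defines the field $g_\gamma(\theta)_z=\gamma(m(\theta),\phi(z))$. Put $\nu\gamma(m)=\int\gamma(m,x)\,\nu(dx)$ and
$$\mathcal L\gamma(m,x)=(x-m)\cdot\nabla_m\gamma(m,x)+\big(a+(x-m)\cdot\nabla V(m)\big)\big(\nu\gamma(m)-\gamma(m,x)\big).\tag{3}$$
The next result is proved in App. A.2.

**Proposition 2** (Generator form of the mirrored Stein operator). *For finite $\mathcal Z$ and admissible $\gamma$, we have $\mathcal M_pg_\gamma=\overline{\mathcal L\gamma}$. Take this as the definition for general $\mathcal Z$. Then:*

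1. *$\mathbb E_p[\mathcal M_pg_\gamma]=0$;*
2. *$\mathcal M_pg_\gamma=0$ if $\gamma$ depends only on $m$;*
3. *$\mathcal M_pg_{e^V\gamma}=e^{V}\mathcal M_\Pi g_\gamma$.*

When $a+(x-m)\cdot\nabla V(m)$ is nonnegative, $\mathcal L$ generates a simple Markov process. The point $m$ moves straight toward $x$, and $x$ is redrawn from $\nu$ at that rate. The categories enter only through $\nu$. This will let us solve the Stein equation with a function of just two feature vectors.

### 4.2 Feature MSVGD

Let $k$ be a scalar kernel on $\Omega$, with RKHS $\mathcal H$ and feature map $\Phi(y)=k(\cdot,y)$. The following assumptions hold throughout Secs. 4 and 5.

- **(A1)** $V$ is $C^2$, with $\|\nabla V\|\le\lambda$ and $\|\nabla^2V\|_{\rm op}\le\lambda$ on $\Omega$.
- **(A2)** $\Phi:\Omega\to\mathcal H$ is $C^2$, and $\Phi$, $D\Phi$ and $D^2\Phi$ have norm at most $1$.

Smooth standard kernels satisfy (A2) after multiplication by a constant. We use the matrix kernel
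$$K(\theta,\theta')=k(m(\theta),m(\theta'))\,B,\qquad B_{zz'}=k(\phi(z),\phi(z')).$$
Its RKHS is the image of $\mathcal H\otimes\mathcal H$ under $\gamma\mapsto g_\gamma$. Thus $g^*_q=g_{\gamma_q}$ and $\mathrm{MKSD}(q,p)=\|\gamma_q\|_{\mathcal H\otimes\mathcal H}$, where, with $m'=m(\theta')$,
$$\begin{aligned}\gamma_q(m,x)=\mathbb E_{\theta'\sim q}\Big[&k(m,m')\int k(x,\phi)\,d(\alpha-a\theta')\\&+\int k(x,\phi)\,(\phi-m')\cdot\big(\nabla_{m'}k(m,m')-k(m,m')\nabla V(m')\big)\,d\theta'\Big].\end{aligned}$$

> **Algorithm 1** (Feature MSVGD). Set $\Lambda=1+a+\lambda$ and $\epsilon=1/(12\Lambda)$. Draw $\theta_0^1,\dots,\theta_0^n$ independently from $\Pi$. For $t=0,1,\dots$ and each $j$, set
> $$\theta^j_{t+1}(dz)\propto\exp\big(\epsilon\,\gamma_{q_t}(m(\theta^j_t),\phi(z))\big)\,\theta^j_t(dz).$$

This is the update (2). The factor $B$ lets particles with disjoint atoms exchange information. The dynamics do not close on the vectors $m(\theta^j_t)$, and the algorithm never uses the density of $m(\theta)$.

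## 5 Convergence Guarantees

Our first guarantee, proved in App. A.3, involves neither the number of categories nor the dimension of the features.

**Theorem 3** (Dimension-free decay of MKSD). *Let $Q_t$ be the joint law of the particles of Alg. 1 at time $t$. Then*
$$\frac1T\sum_{t<T}\mathbb E\,\mathrm{MKSD}(q_t,p)^2\le8\Lambda\Big(\frac1n+\frac{4\lambda}T\Big),\qquad\mathrm{KL}(Q_t\|p^{\otimes n})\le2\lambda n+t.$$

This bound is useful only if the discrepancy stays sensitive as $d$ grows. The next two theorems show that it does. In both, $\Omega\subset\mathbb R^N$ and $k$ is a Matérn kernel whose RKHS is the Sobolev space $H^\kappa$, for an integer $\kappa>N/2+2$. Set $r=2\kappa+1$ and
$$\mathrm{err}(q)=\sup\big\{|\mathbb E_q\bar f-\mathbb E_p\bar f|:\ \|f\|_{C^r(\Omega^2)}\le1\big\}.$$
The $C^r$ norm is the largest supremum norm of a derivative of order at most $r$. Derivatives are measured as multilinear forms for the norm $\max(\|m\|,\|x\|)$.

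**Theorem 4** (Monte Carlo rate on every simplex). *Let $V\in C^r(\Omega)$. There is a constant $C$, depending only on $k$, $\Omega$ and upper bounds for $\lambda$ and $\|V\|_{C^r}$, such that for all $\mathcal Z$, $\alpha$, $\phi$ and $q$,*
$$\mathrm{err}(q)\le\frac Ca\,\mathrm{MKSD}(q,p),\qquad\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}(q_t)^2\le C\,\frac{1+a}{a^2}\Big(\frac1n+\frac1T\Big).$$

The proof is in App. A.4.

**Remark.** No convexity is assumed, and the individual parameters $\alpha_z$ may be arbitrarily small. For $a\ge1$, the term $1/(an)$ has the order of the variance of an average of $n$ independent Dirichlet draws. The second bound also holds for the single iterate with the smallest MKSD. By mollification, the Wasserstein-1 error in the law of $m(\theta)$ is $O(\mathrm{err}^{1/r})$.

The constant in Thm. 4 can grow exponentially with $V$. To see when this is necessary, we let the prior and likelihood grow together by taking $V=av$, with $\lambda=a\|v\|_{C^2}$. The answer depends on the largest Frank–Wolfe gap of $v$,
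$$\mathrm{gap}(v)=\max_{m,x\in\Omega}\,(m-x)\cdot\nabla v(m).$$

**Theorem 5** (Sharp threshold for convex potentials). *Let $v$ be smooth and convex near $\Omega$, and let $V=av$. The constants $C,c>0$ below depend only on $k$, $\Omega$ and $v$.*

1. *If $\mathrm{gap}(v)<1$, then for all $\mathcal Z$, $\phi$, $q$ and all $\alpha$ of mass $a\ge1$,*
$$\mathrm{err}(q)\le\frac Ca\,\mathrm{MKSD}(q,p),\qquad\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}(q_t)^2\le C\Big(\frac1{an}+\frac1T\Big).$$
2. *If $\mathrm{gap}(v)>1$, then for every large $a$ there is a two-category problem of mass $a$ in which $\mathbb E\,\mathrm{err}(q_t)\ge c$ for all $n$ and all $t\le e^{ca}$.*

The proof is in App. A.5.

**Remark.** The threshold is exactly where the jump rate in (3) stops being positive. It resembles the condensation threshold of Kingman (1978). In the first regime, the bulk of the posterior can have prior probability $e^{-\Omega(a)}$, so reweighting prior draws would need exponentially many samples. In Example 1, suppose there are $\tilde N$ observations taking $N$ distinct values, and $\Omega$ is the box allowing likelihood ratios up to $R$. The threshold is then $\tilde N(R-1)=a$.

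Our last result, proved in App. A.6, allows infinitely many features. Let $\Omega$ be a Hilbert ball and let $k(y,y')=1/(4-y\cdot y')$. For power series $f=\sum_{i,j}\langle f_{ij},m^{\otimes i}\otimes x^{\otimes j}\rangle$ and $V=\sum_i\langle V_i,m^{\otimes i}\rangle$, put
$$\|f\|_{\mathcal W}=\inf\sum_{i,j}2^{i+j}\|f_{ij}\|,\qquad[V]=\sum_i i\,2^i\|V_i\|.$$
The coefficients carry Hilbert tensor norms, and the infimum is over expansions of $f$.

**Theorem 6** (Infinitely many features). *This kernel satisfies (A2), and the following hold.*

1. *If $[V]<\infty$, then for all $q$ and $f$,*
$$|\mathbb E_q\bar f-\mathbb E_p\bar f|\le\frac{24}a\,e^{2[V]}\,\|f\|_{\mathcal W}\,\mathrm{MKSD}(q,p).$$
*The factor $e^{2[V]}$ can be dropped when $[V]\le a/12$.*
2. *Suppose $\mathcal Z$ is compact, $\phi$ is continuous and $\theta\mapsto m(\theta)$ is injective. Then, for any $V$ satisfying (A1) and every bounded measurable $F:\Theta\to\mathbb R$,*
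$$\lim_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\,|\mathbb E_{q_t}F-\mathbb E_pF|=0 .$$

**Remark.** Part 1 and Thm. 3 give a Monte Carlo rate in which no dimension appears. Part 2 covers Dirichlet process mixtures with continuous positive component likelihoods: append a countable measure-determining family to the features of Example 1. It applies to statistics such as the largest weight or the location of the largest atom, although Alg. 1 only reweights the atoms of its initial draws.

## 6 Discussion

Whether a mirrored Stein sampler inherits the dimension independence of mirror descent depends on its kernel. A scalar kernel can require a number of particles linear in $d$. A kernel that also couples categories reaches the Monte Carlo rate uniformly in $d$.

Three limitations remain. First, the constants in Thms. 4 and 5 depend on the number of features, and those theorems control only test functions of the form $\bar f$. Second, our upper bounds concern time averages or the best iterate, not the last iterate. Third, the lower bound in Thm. 5 is for the initialization and step size of Alg. 1, and the case $\mathrm{gap}(v)=1$ is open. We have not tested the algorithm numerically.

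## References

- J. Ba, M. Erdogdu, M. Ghassemi, S. Sun, T. Suzuki, D. Wu and T. Zhang. Understanding the variance collapse of SVGD in high dimensions. *ICLR*, 2022.
- S. Banerjee, K. Balasubramanian and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469, 2024.
- A. D. Barbour. Stein's method for diffusion approximations. *Probab. Theory Related Fields*, 1990.
- A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Oper. Res. Lett.*, 2003.
- F. Bouguet and B. Cloez. Fluctuations of the empirical measure of freezing Markov chains. *Electron. J. Probab.*, 2018.
- P. Chen and O. Ghattas. Projected Stein variational gradient descent. *NeurIPS*, 2020.
- H. L. Gan, A. Röllin and N. Ross. Dirichlet approximation of equilibrium distributions in Cannings models with mutation. *Adv. Appl. Probab.*, 2017.
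- H. L. Gan and N. Ross. Stein's method for the Poisson–Dirichlet distribution and the Ewens sampling formula, with applications to Wright–Fisher models. *Ann. Appl. Probab.*, 2021.
- K. Handa. Quasi-invariance and reversibility in the Fleming–Viot process. *Probab. Theory Related Fields*, 2002.
- *Improved analysis of Stein variational gradient descent.* arXiv:2612.41400.
- J. Jia, P. Li and D. Meng. Stein variational gradient descent on infinite-dimensional space and applications to statistical inverse problems. *SIAM J. Numer. Anal.*, 2022.
- J. F. C. Kingman. A simple model for the balance between selection and mutation. *J. Appl. Probab.*, 1978.
- Q. Liu and D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.
- J. Sethuraman. A constructive definition of Dirichlet priors. *Statist. Sinica*, 1994.
- J. Shi, C. Liu and L. Mackey. Sampling with mirrored Stein operators. *ICLR*, 2022.
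- L. Sun and P. Richtárik. A note on the convergence of mirrored Stein variational gradient descent under $(L_0,L_1)$-smoothness condition. arXiv:2206.09709, 2022.
- D. Wang, Z. Tang, C. Bajaj and Q. Liu. Stein variational gradient descent with matrix-valued kernels. *NeurIPS*, 2019.
- J. Zhuo, C. Liu, J. Shi, J. Zhu, N. Chen and B. Zhang. Message passing Stein variational gradient descent. *ICML*, 2018.

## A Proofs

### A.1 Proof of Thm. 1: Scalar kernels flatten every particle

Fix a step and a particle $\theta=\theta^j$. For every $z\le d$, define
$$G_z=\frac1n\sum_l k(\theta,\theta^l)\Big(\frac ad-a\theta^l_z+\partial_{\eta^l_z}\log k(\theta,\theta^l)\Big),$$
where the derivative acts on the second argument. Then $\sum_zG_z=0$, and MSVGD tilts $\theta$ by $\epsilon\tilde G$ with $\tilde G=(G_1,\dots,G_{d-1},0)$.

Since $\partial_{\eta_z}=\theta_z(\partial_{\theta_z}-\sum_{z'}\theta_{z'}\partial_{\theta_{z'}})$, the hypothesis gives $|\partial_{\eta^l_z}\log k|\le a\theta^l_z/2$. Keeping only $l=j$ among the negative terms gives
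$$G_z\le\frac ad-\frac a{2n}\theta_z .$$
In particular, $-\sum_z\tilde G_z=G_d\le a/d$. Let $\theta^+$ be the updated particle. Using $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathrm{KL}(u\|\theta^+)-\mathrm{KL}(u\|\theta)=\log\sum_z\theta_ze^{\epsilon\tilde G_z}-\frac\epsilon d\sum_z\tilde G_z\le\frac{\epsilon a}d-\frac{\epsilon a}{4n}\sum_{z<d}\theta_z^2+\frac{\epsilon a}{d^2}.$$
Sum over $t<T$, and use $\mathrm{KL}\ge0$ and $d\ge2$. ∎

### A.2 Proof of Prop. 2: Generator form of the mirrored Stein operator

For finite $\mathcal Z$, we have $\partial_{\eta_z}m=\theta_z(\phi(z)-m)$. Hence (1) becomes
$$\mathcal M_pg_\gamma=a\,\nu\gamma(m)+\int\Big[(\phi-m)\cdot\nabla_m\gamma(m,\phi)-\big(a+(\phi-m)\cdot\nabla V(m)\big)\gamma(m,\phi)\Big]d\theta .\tag{4}$$
For every $\mathcal Z$, the right side equals $\overline{\mathcal L\gamma}$, because $\int(\phi-m)\,d\theta=0$. Claims 2 and 3 follow by substitution in (4).

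For finite $\mathcal Z$, claim 1 says that $\int\operatorname{div}(p_Hg_\gamma)\,d\eta=0$. This holds because the field $p_Hg_\gamma$ and its divergence are integrable.

If $\phi$ takes finitely many values, discard its level sets of zero $\alpha$-mass. The masses of the remaining level sets are Dirichlet distributed under $\Pi$, and (4) depends only on them. So the finite case applies.

In general, separability provides finitely valued maps $\phi^{(i)}:\mathcal Z\to\Omega$ converging pointwise to $\phi$. Claim 1 follows by dominated convergence. ∎

We will use one consequence repeatedly. If $\gamma\in\mathcal H\otimes\mathcal H$ and $\mathcal M_pg_\gamma=\bar f-c$ for a constant $c$, then $c=\mathbb E_p\bar f$, and
$$|\mathbb E_q\bar f-\mathbb E_p\bar f|\le\|\gamma\|_{\mathcal H\otimes\mathcal H}\,\mathrm{MKSD}(q,p).\tag{5}$$

### A.3 Proof of Thm. 3: Dimension-free decay of MKSD

**Step 1: derivative bounds.** First let $\mathcal Z$ be finite, with all $\alpha_z>0$. Let $(e_i)$ be an orthonormal basis of $\mathcal H_0=\operatorname{span}\{\Phi(\phi(z))\}$. Define $\iota h=(h(\phi(z)))_z$, and let $\partial_h$ be the derivative in $\eta$ along $\iota h$. Let $\sigma(h)$ be the standard deviation of $\iota h$ under $\theta$. Abbreviate $\partial_i=\partial_{e_i}$ and $\sigma_i=\sigma(e_i)$. Then $\sigma(h)\le\|h\|$ and
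$$\sum_i\sigma_i^2\le\sum_z\theta_z\,k(\phi(z),\phi(z))\le1.\tag{6}$$

Writing $h^\circ$ for $\iota h$ centered under $\theta$, we have
$$\partial_hm=\int(\phi-m)\,h^\circ\,d\theta,\qquad\partial_{h'}\partial_hm=\int(\phi-m)\,h^\circ h'^\circ\,d\theta .$$
Their norms are at most $\sigma(h)$ and $2\sigma(h)\sigma(h')$. By the chain rule,
$$\|\partial_h\Phi(m)\|\le\sigma(h),\qquad\|\partial_{h'}\partial_h\Phi(m)\|\le3\sigma(h)\sigma(h').$$
The same bounds hold for $V(m)$ with an extra factor $\lambda$. Put
$$s_i=\partial_i\log p_H=\int e_i(\phi)\,d(\alpha-a\theta)-\partial_iV(m).$$
It follows that
$$\|s\|_2\le2a+\lambda,\qquad|\partial_{h'}\partial_h\log p_H|\le(a+3\lambda)\,\sigma(h)\sigma(h').\tag{7}$$

The functional $\gamma\mapsto\mathcal M_pg_\gamma(\theta)$ is represented by $\xi(\theta)=\sum_i\xi_i\otimes e_i$, where $\xi_i=s_i\Phi(m)+\partial_i\Phi(m)$. Set $\chi_i=|s_i|+(a+3\lambda+3)\sigma_i$. By (6) and (7),
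$$\|\xi\|\le2\Lambda,\qquad\|\partial_{i'}\xi_i\|\le\sigma_{i'}\chi_i,\qquad\|\chi\|_2\le4\Lambda.\tag{8}$$

**Step 2: the Jacobian of one update.** Let $\zeta=\frac1n\sum_l\xi(\theta^l)$. Then $S=\|\zeta\|\le2\Lambda$ is the MKSD of the particles. The update of all $n$ dual particles is $\eta\mapsto\eta+\epsilon\iota G(\eta)$, where $G\in\mathcal H_0^n$ has coordinates $G^j_i=\langle\Phi(m^j),\zeta_i\rangle$. In particular, $\|G^j\|\le S$.

The operator $J=(DG)\iota$ on $\mathcal H_0^n$ is $J'+J''$, where
$$J'_{(j,i),(l,i')}=\mathbf 1_{j=l}\langle\partial_{i'}\Phi(m^j),\zeta_i\rangle,\qquad J''_{(j,i),(l,i')}=\tfrac1n\langle\Phi(m^j),\partial_{i'}\xi_i(\theta^l)\rangle .$$
By (6), each diagonal block of $J'$ has Frobenius norm at most $S$. By (6) and (8), both $\|J''\|_F$ and $|\operatorname{tr}J''|$ are at most $4\Lambda$. Therefore
$$\|\epsilon J\|_{\rm op}\le6\Lambda\epsilon=\tfrac12,\qquad\|J\|_F^2\le2nS^2+32\Lambda^2 .$$

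Preimages of a point $\eta'$ under the update correspond to fixed points of the contraction $y\mapsto-\epsilon G(\eta'+\iota y)$ on $\mathcal H_0^n$. So the update is bijective. By Sylvester's identity, its Jacobian determinant is $\det(I+\epsilon J)>0$. The power series of the logarithm gives
$$\log\det(I+\epsilon J)\ge\epsilon\operatorname{tr}J-\epsilon^2\|J\|_F^2 .$$

**Step 3: entropy.** A change of variables gives $\mathrm{KL}(Q_{t+1}\|p^{\otimes n})=\mathrm{KL}(Q_t\|p^{\otimes n})-\mathbb E_{Q_t}\Delta$, where
$$\Delta=\sum_j\big[\log p_H(\eta^j+\epsilon\iota G^j)-\log p_H(\eta^j)\big]+\log\det(I+\epsilon J).$$
The definitions give $\sum_js(\theta^j)\cdot G^j+\operatorname{tr}J'=\sum_j\langle\xi(\theta^j),\zeta\rangle=nS^2$. By Taylor's theorem, (7) and Step 2,
$$\Delta\ge\epsilon nS^2-4\Lambda\epsilon-\epsilon^2\Big(\frac{a+3\lambda}2nS^2+2nS^2+32\Lambda^2\Big)\ge\frac56\epsilon nS^2-\frac59 .$$
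Also, $\mathrm{KL}(\Pi\|p)\le\sup V-\inf V\le2\lambda$. Summing over $t$ yields
$$\mathrm{KL}(Q_T\|p^{\otimes n})+\frac{5n}{72\Lambda}\sum_{t<T}\mathbb ES_t^2\le2\lambda n+\frac59T,\tag{9}$$
which implies both claims.

**Step 4: general $\mathcal Z$.** Suppose first that $\phi$ takes finitely many values. Under both $\Pi$ and $p$, the masses of its level sets are independent of the normalized restrictions of $\theta$ to those sets. The restrictions have the same law under both. Alg. 1 fixes the restrictions and runs the finite algorithm on the masses. So (9) holds.

Now take $\phi^{(i)}\to\phi$ as in App. A.2, and use the same initial particles for all $i$. By (4), $\xi(\theta)$ is a sum of integrals against $\alpha$ and $\theta$ of bounded continuous functions of $(m(\theta),\phi(z))$. Induction on $t$ and dominated convergence show that each particle converges in total variation and each $S_t$ converges, with $S_t\le2\Lambda$ throughout. The targets converge in total variation as well. Since relative entropy is jointly lower semicontinuous under weak convergence, (9) passes to the limit. ∎

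### A.4 Proof of Thm. 4: Monte Carlo rate on every simplex

Let $\|f\|_{C^r}\le1$ and $c=\mathbb E_p\bar f$. Then $e^{-V}(\bar f-c)$ has mean zero under $\Pi$. With the operator $\mathcal R$ of Lem. 8, define
$$\gamma=e^{V}\,\mathcal R\big(e^{-V}(f-c)\big).\tag{10}$$
Lem. 8 and Prop. 2 give $\mathcal M_pg_\gamma=\bar f-c$ and $\|\gamma\|_{C^{2\kappa}}\le C/a$.

Since $\Omega^2$ is a convex body, the Sobolev extension theorem extends $\gamma$ to $H^{2\kappa}(\mathbb R^{2N})$. By the Fourier definition of the norms, this space embeds in $H^\kappa\otimes H^\kappa$. Hence
$$\|\gamma\|_{\mathcal H\otimes\mathcal H}\le C\|\gamma\|_{C^{2\kappa}}.\tag{11}$$
The first bound now follows from (5), and the second from Thm. 3. ∎

### A.5 Proof of Thm. 5: Sharp threshold for convex potentials

**Part 1.** Define
$$\omega(m,x)=1+(x-m)\cdot\nabla v(m)\ge1-\mathrm{gap}(v)>0,\qquad b(m,x)=\frac{x-m}{\omega(m,x)}.$$
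Then $\bar\omega\equiv1$ and
$$\mathcal L\gamma=\omega\,\big[b\cdot\nabla_m\gamma+a(\nu\gamma-\gamma)\big].\tag{12}$$
The bracket is the generator of the switched flow $(M_t,X_t)$ of App. B, whose semigroup we denote by $P_t$. Thm. 4 covers every bounded range of $a$, so we may assume $a\ge a_0$ for a large constant $a_0$. No constant below depends on $a$ or $\nu$.

*Step 1: the averaged flow converges.* Let $b_\nu(m)=\int b(m,x)\,\nu(dx)$. This vector is a positive multiple of $\tilde x-m$ for some $\tilde x\in\Omega$, so its flow $\Psi^\nu_t$ preserves $\Omega$. Put
$$A=\nabla v\nabla v^\top+\nabla^2v\succeq0,\qquad W(m)=v(m)+\int\log\omega(m,x)\,\nu(dx).$$
We have $1/\omega=1-b\cdot\nabla v$ and $\nabla_m\omega=\nabla^2v\,(x-m)-\nabla v$. These identities give
$$\nabla W=A\,b_\nu,\qquad D_mb=-(1-b\cdot\nabla v)I+b\nabla v^\top-bb^\top A.\tag{13}$$

Thus $W$ is nondecreasing along the flow. By LaSalle's principle, each limit set consists of complete orbits on which $\dot m^\top A\dot m=0$. On such an orbit, $\nabla v\cdot\dot m=0$ and $\nabla^2v\,\dot m=0$. Hence $\omega(m,x)$ is constant in time for each $x$, and $\int\omega^{-1}d\nu=1$. The orbit therefore solves $\dot m=\text{const}-m$. It is bounded for all real times, so it is an equilibrium.

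At an equilibrium, (13) gives
$$Db_\nu=-I-\Big(\int bb^\top d\nu\Big)A .$$
A product of two positive semidefinite matrices has nonnegative real eigenvalues. So every eigenvalue of $Db_\nu$ is at most $-1$, and equilibria are isolated. Limit sets are connected, so every orbit converges to an equilibrium. The variational equation then shows that $\|D\Psi^\nu_t(m)\|\to0$ for every $(m,\nu)$.

*Step 2: the contraction is uniform.* With the weak topology on measures, the pairs $(m,\nu)$ form a compact space on which $D\Psi_t^\nu(m)$ is continuous. Cover this space by finitely many open sets, on each of which $\|D\Psi_t^\nu(m)\|<1/2$ at some fixed time $t\ge1$. Concatenating these times along an orbit and using the chain rule gives uniform exponential decay. Fix $t_0$ such that $\|D\Psi^\nu_{t_0}(m)\|\le1/4$ for all $m$ and $\nu$.

*Step 3: the switched flow contracts.* We use a standard averaging argument. The pair $Y_t=(M_t,D_mM_t)$ solves an equation $\dot Y_t=\beta(Y_t,X_t)$ with $\beta$ smooth. The pair $y_t=(\Psi_t^\nu(m),D\Psi_t^\nu(m))$ solves the same equation averaged over $\nu$. For $t\le t_0$, both stay in a fixed compact set. Let
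$$Z_t=\beta(y_t,X_t)-\int\beta(y_t,x')\,\nu(dx').$$
For $t<t'$, with probability $1-e^{-a(t'-t)}$ the variable $X_{t'}$ is a draw from $\nu$ independent of the past up to time $t$. Hence $|\mathbb E\,Z_t\cdot Z_{t'}|\le Ce^{-a(t'-t)}$, and so $\mathbb E\|\int_0^tZ\|^2\le C/a$ for $t\le t_0$. Gronwall's inequality gives $\mathbb E\|Y_{t_0}-y_{t_0}\|\le Ca^{-1/2}$.

Since $D_mM_{t_0}$ is bounded, for large $a_0$ we obtain $\mathbb E\|D_mM_{t_0}\|^j\le1/2$ for $1\le j\le r$ and all starting points. The higher $m$-derivatives of $M_t$ are bounded for $t\le t_0$, whatever the switching path. The chain rule therefore gives
$$\|D_m^jP_{t_0}h\|_\infty\le\tfrac12\|D_m^jh\|_\infty+C\sum_{1\le i<j}\|D_m^ih\|_\infty .$$
The powers of a triangular matrix with diagonal entries $1/2$ decay exponentially. By the semigroup property,
$$\|D_m^jP_th\|_\infty\le Ce^{-ct}\|h\|_{C^r}\qquad(1\le j\le r).\tag{14}$$

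*Step 4: the Stein solution.* Let $\|f\|_{C^r}\le1$ and $h=f/\omega$. Take $\gamma_h$ and $c_h$ from Lem. 7. By (14), the derivatives of $w=\nu\gamma_h$ of orders $1$ through $r$ are bounded by $C$.

Put $\gamma=\gamma_h-w$. By (12), Prop. 2 and $\bar\omega\equiv1$, we have $\mathcal M_pg_\gamma=\bar f-c_h$. Moreover,
$$b\cdot\nabla_m\gamma-a\gamma=\tilde h,\qquad\tilde h=h-c_h-b\cdot\nabla w,\qquad\|\tilde h\|_{C^{r-1}}\le C .$$
Let $\Psi_t^x$ be the flow of $b(\cdot,x)$. Since $\gamma$ is bounded, integration along this flow gives
$$\gamma(m,x)=-\int_0^\infty e^{-at}\,\tilde h(\Psi^x_t(m),x)\,dt .$$
The derivatives of $\Psi_t^x(m)$ in $(m,x)$ up to order $r-1$ are at most $Ce^{Ct}$. For large $a_0$, it follows that $\|\gamma\|_{C^{r-1}}\le C/a$. Now (11) and (5) give the first bound. The second follows from Thm. 3, because $\lambda\le\Lambda\le Ca$.

**Part 2.** Choose $m_0,x_0\in\Omega$ with $(m_0-x_0)\cdot\nabla v(m_0)>1$. Take two categories with features $m_0$ and $x_0$, and let $y$ be the weight of the second. The function
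$$u(y)=v(m_0)-v(m_0+y(x_0-m_0))$$
satisfies $u(0)=0$ and $u'(0)>1$. Hence there are $c_1>0$ and $0<y_1<y_2<1$ with $\log(1-y)+u(y)\ge3c_1$ on $[y_1,y_2]$. Choose $y_0>0$ such that $u\le c_1$ on $[0,y_0]$.

Set $\delta=e^{-c_1a}$ and $\alpha=(a-\delta,\delta)$. The prior density of $y$ is $C_a\,y^{\delta-1}(1-y)^{a-\delta-1}$, where
$$C_a=\frac{\Gamma(a)}{\Gamma(\delta)\Gamma(a-\delta)}\in[\delta/2,\,2\delta]$$
for large $a$. Therefore
$$\int e^{au}\,d\Pi\ge\tfrac12(y_2-y_1)e^{2c_1a},\qquad\int_{y\le y_0}e^{au}\,d\Pi\le e^{c_1a}.$$
So $\mathbb E_py\ge y_0/2$ for large $a$.

On the other hand, (8) gives $|\epsilon\gamma_q|\le1/6$. One step thus multiplies a weight by at most $e^{1/3}$, and
$$\mathbb E\,\mathbb E_{q_t}y\le2\delta\int_0^1\min(1,e^{t/3}y)\,\frac{dy}y=2\delta\,(1+t/3).$$
For large $a$ and $t\le e^{c_1a/2}$, this is at most $y_0/4$. Since $y$ is a fixed affine function of $m(\theta)$, the claim follows. ∎

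### A.6 Proof of Thm. 6: Infinitely many features

The kernel has feature map $y\mapsto(2^{-i-1}y^{\otimes i})_{i\ge0}$. Each of the sums $\sum4^{-i}$, $\sum i^24^{-i}$ and $\sum i^2(i-1)^24^{-i}$ is less than $4$, so (A2) holds. The same feature map gives $\|\gamma\|_{\mathcal H\otimes\mathcal H}\le4\|\gamma\|_{\mathcal W}$.

**Part 1.** The norm $\|\cdot\|_{\mathcal W}$ defines a Banach algebra and dominates the supremum norm. We may take $V(0)=0$, so that $\|e^{\pm V}\|_{\mathcal W}\le e^{[V]}$. By Lem. 8, the solution (10) satisfies $\|\gamma\|_{\mathcal W}\le6e^{2[V]}\|f\|_{\mathcal W}/a$. Now apply (5).

Suppose next that $[V]\le a/12$. The function $U=(x-m)\cdot\nabla V(m)$ has $\|U\|_{\mathcal W}\le2[V]\le a/6$. Hence the map $h\mapsto U\mathcal Rh$ has norm at most $1/2$, and the equation $h-U\mathcal Rh=f$ has a solution with $\|h\|_{\mathcal W}\le2\|f\|_{\mathcal W}$. For $\gamma=\mathcal Rh$, equation (4) gives
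$$\mathcal M_pg_\gamma=\mathcal M_\Pi g_\gamma-\overline{U\gamma}=\bar f-\mathbb E_\Pi\bar h .$$
Since $\|\gamma\|_{\mathcal W}\le6\|f\|_{\mathcal W}/a$, the claim follows from (5).

**Part 2.** First let $F=f(m(\theta))$, where $f$ is a polynomial in finitely many coordinates. By (A1) and Lem. 8 with $r=2$, the solution $\gamma$ in (10) is $C^1$.

The set $\Omega_0=m(\Theta)$ is compact and contains $\phi(\mathcal Z)$. Coordinate projections converge to the identity uniformly on compact sets. Compose $\gamma$ with such a projection and apply the $C^1$ Weierstrass theorem. This approximates $\gamma$ and $\nabla_m\gamma$ uniformly on $\Omega_0^2$ by a polynomial and its gradient, and the polynomial belongs to $\mathcal H\otimes\mathcal H$. By (4), for every $\delta>0$ there is thus a constant $C_\delta$ with
$$|\mathbb E_qF-\mathbb E_pF|\le\delta+C_\delta\,\mathrm{MKSD}(q,p)\quad\text{for all }q.$$
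Thm. 3 with $T=n$ proves the claim for such $F$. Since $m$ is injective, the Stone–Weierstrass theorem extends it to all continuous $F$.

Finally, let $F$ be measurable with $|F|\le1$, and fix $\beta>0$. By Lusin's theorem, there is a continuous $F'$ with $|F'|\le1$ and $\log\mathbb E_pe^{\beta|F-F'|}\le1$. Jensen's inequality gives $\mathbb E_p|F-F'|\le1/\beta$. For $t<n$, the Donsker–Varadhan inequality and Thm. 3 give
$$\mathbb E\,\mathbb E_{q_t}|F-F'|\le\frac1\beta\Big(\frac{\mathrm{KL}(Q_t\|p^{\otimes n})}n+1\Big)\le\frac{2\lambda+2}\beta .$$
Let $n\to\infty$ and then $\beta\to\infty$. ∎

## B Lemmas

Let $b=(x-m)/\omega$, where either $\omega\equiv1$ or $\omega$ is as in App. A.5. The *switched flow* from $(m,x)$ is defined as follows. The process $X_t$ starts at $x$ and is redrawn from $\nu$ at the times of a Poisson process of rate $a$. Call the first such time $\tau$. The process $M_t$ solves $\dot M_t=b(M_t,X_t)$ with $M_0=m$, and it stays in $\Omega$ by convexity. Put $P_th(m,x)=\mathbb E\,h(M_t,X_t)$.

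**Lemma 7** (Poisson equation). *Let $h$ be admissible, and suppose $\|\nabla_mP_th\|_\infty$ decays exponentially. Then $P_th$ converges uniformly to a constant $c_h$ with $|c_h|\le\|h\|_\infty$. The function $\gamma_h=-\int_0^\infty(P_th-c_h)\,dt$ is admissible and satisfies*
$$b\cdot\nabla_m\gamma_h+a(\nu\gamma_h-\gamma_h)=h-c_h .$$

*Proof.* Run the process from two starting points with the same jump times and draws. The second coordinates agree from time $\tau$ on, so
$$\sup P_th-\inf P_th\le2e^{-at}\|h\|_\infty+2\,\mathbb E\big[\mathbf 1_{\tau\le t}\|\nabla_mP_{t-\tau}h\|_\infty\big].$$
The right side decays exponentially, and the intervals $[\inf P_th,\sup P_th]$ are nested. This proves exponential convergence to a constant $c_h$. Admissibility of $\gamma_h$ follows by dominated convergence.

The semigroup property gives $P_u\gamma_h-\gamma_h=\int_0^u(P_th-c_h)\,dt$. Divide by $u$ and let $u\downarrow0$. The right side tends to $h-c_h$. Conditioning on whether $\tau\le u$ shows that the left side tends to $b\cdot\nabla_m\gamma_h+a(\nu\gamma_h-\gamma_h)$. ∎

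**Lemma 8** (Stein factors for the prior). *Let $\omega\equiv1$, let $r\ge2$ be an integer, and suppose $\|f\|_{C^r}<\infty$. Define*
$$\mathcal Rf(m,x)=-\int_0^\infty\big[P_tf(m,x)-P_tf(m,0)\big]\,dt .$$
*Then*
$$\mathcal M_\Pi g_{\mathcal Rf}=\bar f-\mathbb E_\Pi\bar f,\qquad\|\mathcal Rf\|_{C^{r-1}}\le\frac{r+2}a\|f\|_{C^r}.$$
*If $\Omega$ is a Hilbert ball, then also $\|\mathcal Rf\|_{\mathcal W}\le3\|f\|_{\mathcal W}/a$.*

*Proof.* The flow is affine in its starting point. For $t<\tau$,
$$(M_t,X_t)=\big(e^{-t}m+(1-e^{-t})x,\;x\big).$$
For $t\ge\tau$, put $w_t=e^{-(t-\tau)}$ and $\rho_t=(1-e^{-\tau})w_t$, so that $e^{-t}+\rho_t=w_t$. Then
$$M_t=e^{-t}m+\rho_tx+Y_t,\qquad Y_t\in(1-w_t)\Omega,$$
and neither $Y_t$ nor $X_t$ depends on $(m,x)$.

In particular, $\|\nabla_mP_tf\|_\infty\le e^{-t}\|f\|_{C^1}$, so Lem. 7 applies. The function $\mathcal Rf$ differs from $\gamma_f$ by a function of $m$ alone. Prop. 2 with $V=0$ now gives the Stein equation.

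For the $C^{r-1}$ bound, compare $f(M_t,X_t)$ started from $(m,x)$ and from $(m,0)$. For $t<\tau$, both affine maps are $1$-Lipschitz, so the difference has $C^{r-1}$ norm at most $2\|f\|_{C^r}$. For $t\ge\tau$, the difference is
$$\rho_t\int_0^1x\cdot\nabla_mf(e^{-t}m+u\rho_tx+Y_t,X_t)\,du,$$
whose $C^{r-1}$ norm is at most $r\rho_t\|f\|_{C^r}$. The bound follows from $\mathbb E\tau=1/a$ and $\mathbb E\int_\tau^\infty\rho_t\,dt=1/(a+1)$.

For the last bound, it suffices to take $f=\langle f_{ij},m^{\otimes i}\otimes x^{\otimes j}\rangle$ with $\|f_{ij}\|=1$. Expand $f(M_t,X_t)$ in $(m,x)$. Subtracting its value at $x=0$ deletes the terms that do not contain $x$. For $t<\tau$, the remaining terms have total $\mathcal W$ norm at most $2^{i+j}$. For $t\ge\tau$, their total norm is at most
$$(2w_t+\|Y_t\|)^i-(2e^{-t}+\|Y_t\|)^i\le2\rho_t\,i\,(1+w_t)^{i-1}.$$
The integral of the right side over $t\ge\tau$ is $2(1-e^{-\tau})(2^i-1)$. Taking expectations,
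$$\|\mathcal Rf\|_{\mathcal W}\le\frac{2^{i+j}}a+\frac{2\cdot2^i}{a+1}\le\frac{3\cdot2^{i+j}}a .\qquad∎$$
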